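# A Short Proof of the Strong Law of Large Numbers for *k*-Means and Best *k*-Nets in Uniformly Convex Spaces

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $X$ be a random variable with values in a uniformly convex Banach space, having a unique $k$-mean for a continuous nondecreasing discrepancy $\Phi$. Cuesta and Matrán showed that the empirical $k$-means converge to it a.s. weakly, and in norm if the space is finite dimensional or $\Phi$ is strictly increasing or convex. They also obtained norm convergence for best $k$-nets, when $X$ is bounded and its best $k$-net is unique. We give a short, self-contained proof of all these statements. The main step shows that a centre which is approached only weakly can be displaced at no cost, contrary to uniqueness. An example shows that norm convergence can fail for a general $\Phi$.

## 1. Introduction

To quantize a random variable is to replace each of its values by the nearest point of a finite set fixed in advance. When the distribution is unknown, this set has to be computed from a sample, and one wants it to approach the optimal set as the sample grows.

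Let $B$ be a Banach space and $k$ a positive integer. A *$k$-set* is a subset $H=\{h_1,\dots,h_k\}$ of $B$, repetitions being allowed, and we write $d(x,H)=\min_i\|x-h_i\|$. Let $\Phi:\mathbb R^+\to\mathbb R^+$ be continuous and nondecreasing, with $\Phi(0)=0$. A *$k$-mean* of a probability measure $Q$ on $B$ is a $k$-set which minimizes

$$W(H,Q)=\int\Phi(d(x,H))\,Q(dx), \tag{1}$$

and a *best $k$-net* of $Q$ is a $k$-set which minimizes

$$R(H,Q)=Q\text{-}\operatorname*{ess\,sup}_x\, d(x,H). \tag{2}$$

The Strong Law of Large Numbers (SLLN) for $k$-means was proved by Pollard [8] in $\mathbb R^n$. Cuesta and Matrán [1, Theorem 10, Corollary 11, Theorem 12] proved it for both criteria in uniformly convex spaces, under the hypotheses listed in the Summary. Theorems 4 and 5 below contain these three results.

The proof in [1] rests on the Skorohod Representation Theorem, and it obtains norm convergence case by case. The hard case is that of a convex $\Phi$ which vanishes near the origin, and the result on nets depends on it. That case is handled through the cells of the optimal partition, their Chebyshev centres, a quantitative lemma imported from another paper, and Egoroff's Theorem.

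We use none of these tools. The limit of the empirical sets is recorded in one function, $\rho(x)=\liminf_n d(x,H_n)$, and the proof rests on one observation: *the only $k$-set $G$ with $d(\cdot,G)\le\rho$ a.e. is the $k$-mean.* Taking for $G$ the set of weak limits gives weak convergence. Moving one point of that set slightly gives norm convergence whenever $\Phi$ is strictly increasing on some half-line. This covers the strictly increasing case, the convex case and the nets at once.

Several ingredients are borrowed. The passage to weak limits under a lower limit, and the reduction of nets to $k$-means, come from [1]. Inequality (4) below is a case of Fatou's lemma for weakly converging measures (Serfozo [9], Feinberg, Kasyanov and Zadoianchuk [2]), which Thorpe, Theil, Johansen and Cade [10] have already applied to $k$-means. Lemma 2 is a form of the uniform Kadec–Klee property of Huff [3], which van Dulst and Sims [11] applied to Chebyshev centres. What we add is the displacement argument in Step 3 of Proposition 3, the economy it allows in the rest of the proof, and the final example.

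Among later work, [10] obtains weak convergence along subsequences for costs bounded below by an unbounded, strictly increasing function of the distance. Jaffe [4, 5] treats $\Phi(t)=t^p$ by compactness and the Kadec–Klee property. These papers dispense with uniqueness, but their hypotheses exclude the functions $\Phi$ needed for nets. Lember [6] studies the consistency of $k$-means in noncompact spaces through minimizing sequences; we have not had the text of that paper at hand for a detailed comparison.

## 2. Notation and Preliminary Results

Throughout, $B\ne\{0\}$ is a real uniformly convex Banach space with dual $B^*$. Uniform convexity means that for every $\varepsilon>0$ there is $\eta>0$ such that

$$\|a\|\le1,\quad \|b\|\le 1,\quad \|a-b\|\ge\varepsilon\quad\Longrightarrow\quad\|\tfrac12(a+b)\|\le1-\eta .$$

We use two textbook facts (see [7]). First, $B$ is reflexive, so every bounded sequence has a weakly convergent subsequence. Second, a sequence $h_n$ which converges weakly to $h$ is bounded and satisfies $\|x-h\|\le\liminf_n\|x-h_n\|$ for every $x$.

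As in [1], $k$-sets $H_n$ *converge weakly* (resp. *in norm*) to $H_0$ if their points can be labelled so that $h_i^n\to h_i^0$ weakly (resp. in norm) for $i=1,\dots,k$. Adding a point to a set never increases (1) or (2). Hence a unique minimizer has $k$ distinct points, and our statements remain true if repetitions are forbidden. We put $\Phi(\infty)=\sup\Phi$.

Let $X,X_1,X_2,\dots$ be independent, strongly measurable $B$-valued random variables on $(\Omega,\sigma,\mu)$ with common distribution $P$. Thus $P$ is carried by a closed separable set $S$. We denote by $P_n^\omega$ the empirical distribution of $X_1(\omega),\dots,X_n(\omega)$, and we call its $k$-means and best $k$-nets *empirical*.

The following lemma is a form of Varadarajan's theorem [12]. We include the usual proof, so that the only limit theorem for samples which we quote is the real SLLN.

**Lemma 1.** *For $\mu$-a.e. $\omega$, the measures $P_n=P_n^\omega$ satisfy*

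$$\int u\,dP\le\liminf_n\int u\,dP_n\qquad\text{for every continuous }u:B\to\mathbb R^+. \tag{3}$$

*Proof.* Let $\mathcal U$ be the countable family of finite unions of open balls with rational radii and centres in a fixed countable dense subset of $S$. By the real SLLN, for a.e. $\omega$ we have $P_n(U)\to P(U)$ for all $U\in\mathcal U$. If $O$ is open, then $O\cap S$ is covered by an increasing sequence of members of $\mathcal U$ contained in $O$. Hence $P(O)\le\liminf_nP_n(O)$. Take $O=\{u>t\}$, integrate over $t>0$ and apply Fatou's lemma. ∎

## 3. The SLLN for Both Criteria

Subsection A is deterministic and contains the whole argument. In Subsection B we apply it to a sample.

### A. Auxiliary Results

**Lemma 2.** *Let $h_n\to h$ weakly, with $\|h_n-h\|\ge\varepsilon>0$ for all $n$. For every $m\ge0$ there is $\delta>0$ such that*

$$\|x-h\|+\delta\le\liminf_n\|x-h_n\|\qquad\text{whenever }\|x-h\|\le m.$$

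*In particular, $\|x-h\|<\liminf_n\|x-h_n\|$ for every $x\in B$.*

*Proof.* Let $M=m+\sup_n\|h_n-h\|$, let $\eta$ correspond to $\varepsilon/M$ in the definition of uniform convexity, and put $\delta=\eta\varepsilon/2$. If $\|x-h\|\le m$, the number $s_n=\max(\|x-h\|,\|x-h_n\|)$ lies in $[\varepsilon/2,M]$. Taking $a=(x-h)/s_n$ and $b=(x-h_n)/s_n$, we get

$$\|x-\tfrac12(h+h_n)\|\le(1-\eta)s_n\le s_n-\delta .$$

The midpoints $\frac12(h+h_n)$ converge weakly to $h$, so

$$\|x-h\|+\delta\le\liminf_n s_n=\max\big(\|x-h\|,\ \liminf_n\|x-h_n\|\big).$$

Since $\delta>0$, the maximum equals its second entry. ∎

**Proposition 3.** *Let $P$ and $P_n$ be probability measures satisfying (3). Suppose that $P$ has a unique $k$-mean $H_0$, put $V=W(H_0,P)$, and let $H_n$ be $k$-sets with $\limsup_nW(H_n,P_n)\le V$. Then:*

a) *$H_n\to H_0$ weakly.*

b) *If $\Phi$ is strictly increasing on $[m,\infty)$ for some $m\ge 0$, then $H_n\to H_0$ in norm.*

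*Proof.* We have $V<\infty$, since otherwise every $k$-set would be a $k$-mean. Choose $f\in B^*$ which is injective on $H_0$. This is possible because each pair of points excludes only a proper subspace of $B^*$. Label every $H_n$, $n\ge0$, so that $f(h_1^n)\le\dots\le f(h_k^n)$.

*Step 1. The observation.* The hypotheses pass to subsequences. Along any given subsequence, define the $[0,\infty]$-valued functions

$$\rho_i(x)=\liminf_n\|x-h_i^n\|,\qquad \rho(x)=\min_i\rho_i(x)=\liminf_n d(x,H_n).$$

The function $u_N(x)=\inf_{n\ge N}d(x,H_n)$ is finite and 1-Lipschitz. So (3) applies to $\Phi(u_N)$ and gives

$$\int\Phi(u_N)\,dP\le\liminf_n\int\Phi(u_N)\,dP_n\le\liminf_nW(H_n,P_n)\le V.$$

Since $\Phi(u_N)\uparrow\Phi(\rho)$, monotone convergence yields

$$\int\Phi(\rho)\,dP\le V. \tag{4}$$

If $G$ is a $k$-set with $d(\cdot,G)\le\rho$ $P$-a.e., then $V\le W(G,P)\le\int\Phi(\rho)\,dP\le V$, so equality holds throughout. Therefore

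$$d(\cdot,G)\le\rho\ \text{ a.e.}\quad\Longrightarrow\quad G=H_0\ \text{ and }\ \Phi(d(\cdot,H_0))=\Phi(\rho)\ \text{ a.e.} \tag{5}$$

*Step 2. Weak convergence.* Every subsequence has a further one along which, for each $i$, either $h_i^n$ converges weakly or $\|h_i^n\|\to\infty$. In the first case let $g_i$ be the weak limit. In the second case let $g_i$ be any point outside $H_0$. Either way $\|x-g_i\|\le\rho_i(x)$ for all $x$, so $\{g_1,\dots,g_k\}=H_0$ by (5).

Thus the second case does not occur. Consequently $f(g_1)\le\dots\le f(g_k)$, which forces $g_i=h_i^0$ for every $i$. As the initial subsequence was arbitrary, $h_i^n\to h_i^0$ weakly along the whole sequence.

*Step 3. Norm convergence.* Suppose that, for some $i$, we have $\|h_i^n-h_i^0\|\ge\varepsilon>0$ along a subsequence. Form the functions $\rho_j$ and $\rho$ along it, and let $\delta$ be given by Lemma 2 for this subsequence and the number $m$. Choose $g\notin H_0$ with $\|g-h_i^0\|\le\delta$, and let $G$ be the set $H_0$ with $h_i^0$ replaced by $g$. We show that $d(\cdot,G)\le\rho$ a.e., which contradicts (5).

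By a), $\|x-h_j^0\|\le\rho_j(x)$ for all $j$ and $x$. So (5), applied to $H_0$ itself, gives $\Phi(d(x,H_0))=\Phi(\rho(x))$ for a.e. $x$. Fix such an $x$.

If $\rho(x)=\rho_j(x)$ for some $j\ne i$, then $d(x,G)\le\|x-h_j^0\|\le\rho(x)$.

Otherwise $\rho(x)=\rho_i(x)$, and the last assertion of Lemma 2 gives

$$d(x,H_0)\le\|x-h_i^0\|<\rho(x).$$

Hence $\Phi$ is constant on the nondegenerate interval from $\|x-h_i^0\|$ to $\rho(x)$, and so $\|x-h_i^0\|\le m$. Now the first assertion of Lemma 2 gives

$$d(x,G)\le\|x-g\|\le\|x-h_i^0\|+\delta\le\rho(x).\qquad∎$$

Note that the hypothesis in b) served only to obtain $\|x-h_i^0\|\le m$. If $P$ has bounded support, this inequality holds a.e. for a large $m$, so norm convergence then holds for every $\Phi$. Note also that a) uses only the reflexivity of $B$, so it holds for any norm on $\mathbb R^n$.

### B. Limit Theorems

In both theorems the exceptional set does not depend on which empirical minimizers are chosen, and the choice need not be measurable.

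**Theorem 4** (SLLN for $k$-means). *Suppose that $P$ has a unique $k$-mean $H_0$. Then, for $\mu$-a.e. $\omega$, every sequence $H_n^\omega$ of empirical $k$-means converges weakly to $H_0$. It converges in norm if $B$ is finite dimensional, or if $\Phi$ is strictly increasing on some half-line $[m,\infty)$. The latter condition holds, in particular, when $\Phi$ is strictly increasing or convex.*

*Proof.* By Lemma 1 and the real SLLN applied to $\Phi(d(X_j,H_0))$, for a.e. $\omega$ we have both (3) and

$$W(H_n^\omega,P_n^\omega)\le W(H_0,P_n^\omega)\to W(H_0,P).$$

So Proposition 3 applies. In finite dimension, weak and norm convergence coincide.

Finally, let $\Phi$ be convex. By uniqueness it is not identically zero, say $\Phi(m)>0$. Then $\Phi(t)\ge(t/s)\Phi(s)>\Phi(s)$ whenever $t>s\ge m$. ∎

**Theorem 5** (SLLN for best $k$-nets). *Suppose that $X$ is essentially bounded and that $P$ has a unique best $k$-net $H_0$. Then, for $\mu$-a.e. $\omega$, every sequence $H_n^\omega$ of empirical best $k$-nets converges in norm to $H_0$.*

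*Proof.* Put $r=R(H_0,P)$ and $\Phi(t)=\max(t-r,0)$. For any $Q$, we have $W(G,Q)=0$ if and only if $R(G,Q)\le r$. Hence $H_0$ is the unique $k$-mean of $P$ for this $\Phi$.

For a.e. $\omega$ we have $d(X_j(\omega),H_0)\le r$ for all $j$, and therefore $R(H_n^\omega,P_n^\omega)\le R(H_0,P_n^\omega)\le r$. Thus $W(H_n^\omega,P_n^\omega)=0$, so $H_n^\omega$ is an empirical $k$-mean, and Theorem 4 applies. ∎

Empirical minimizers always exist. Indeed, take a minimizing sequence $H_n$ for either criterion and a finitely supported $Q$, and form $G=\{g_1,\dots,g_k\}$ from a subsequence as in Step 2, with $g_i$ arbitrary when $\|h_i^n\|\to\infty$. Then $d(\cdot,G)\le\liminf_nd(\cdot,H_n)$ along that subsequence, so $G$ is a minimizer.

Our last point is that uniqueness alone does not give norm convergence in Theorem 4, even in a Hilbert space. The example is not needed for the proofs above.

**Example.** Let $k=1$ and $B=\ell^2$, with orthonormal basis $\{e_i\}$. Let $P$ be carried by $A=\{4je_i: j\in\mathbb Z,\ i\ge1\}$, with positive mass at every point of $A$ and with $P\{0\}=3/4$. Take a continuous $\Phi$ with $\Phi(0)=0$, $\Phi(2)=1$ and $\Phi\le2$ which is constant on each of the intervals

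$$[0,1],\qquad \big[\,4j-2,\ \sqrt{16j^2+1}\,\big]\quad(j\ge1),$$

and strictly increasing on each gap between them.

The point $0$ is a 1-mean of every $Q$ carried by $A$ with $Q\{0\}>2/3$. Indeed, if $\|h\|\ge2$, then

$$W(\{h\},Q)\ge Q\{0\}>2(1-Q\{0\})\ge W(\{0\},Q),$$

while if $\|h\|<2$, then $\Phi(\|x-h\|)\ge\Phi(\|x\|)$ for every $x\in A$.

For $Q=P$ this 1-mean is unique. Given $0<\|h\|<2$, choose $i$ with $\langle h,e_i\rangle\neq0$, and then $j\in\mathbb Z$ with $-8j\langle h,e_i\rangle>1$. The atom $x=4je_i$ satisfies $\|x-h\|^2>\|x\|^2+1$, so $\Phi(\|x-h\|)>\Phi(\|x\|)$.

For a.e. $\omega$ we have $P_n^\omega\{0\}>2/3$ for all large $n$, so $0$ is then an empirical 1-mean. Let $e_{i(n)}$ be a basis vector orthogonal to $X_1(\omega),\dots,X_n(\omega)$. At every sample point $x$,

$$\Phi(\|x-e_{i(n)}\|)=\Phi\big(\sqrt{\|x\|^2+1}\big)=\Phi(\|x\|).$$

Hence $e_{i(n)}$ is also an empirical 1-mean for all large $n$, and it stays at distance 1 from the 1-mean of $P$.
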